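# Mixing Two Over-Relaxed Gradient Methods Changes Their Complexity Exponent on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lockett suggested that convex combinations of optimizers should beat their components on a large share of problems. This is proven here for one pair of optimizers on strictly convex quadratics. The optimizers are steepest descent and the minimal residual method, both over-relaxed by a fixed factor sufficiently close to two. If the condition number $\kappa$ is large, each of them asymptotically needs order $\kappa$ steps per digit of accuracy from almost every starting point. When a suitably biased coin chooses between them at each step, relative error $\epsilon$ is reached in $O(\kappa^{\gamma}(\log^3\kappa+\log(1/\epsilon)))$ expected steps, in every dimension and from every starting point. The exponent $\gamma<1$ is an explicit function of the bias and is sharp. It can be brought arbitrarily close to the optimal value $1/2$ by moving the relaxation factor toward two. Neither the coin nor the optimizers use memory or bounds on the spectrum. The upper bound also holds near any nondegenerate minimizer of a $C^2$ objective.**

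## I. Introduction and Motivation

Two optimizers can be combined by tossing a coin at every step to decide which one proposes the next point. Lockett [15] proved that finitely determined performance criteria vary continuously with the bias of the coin, and observed that they are generally nonlinear in it. He conjectured that the best optimizer on the resulting line is an interior point for many, and perhaps most, problems. He called the search for such points *convex control*. His supporting experiment showed a small gain that was not statistically significant.

The rigorous evidence is of three kinds. He, He and Dong [12] gave a complementarity condition under which a state-dependent mixed strategy wins. Lehre and Özcan [14] constructed objectives on which mixing is necessary, and Antipov and Doerr [3] proved a gain from switching algorithms on a benchmark function. On spanning tree problems, one-bit and two-bit mutations succeed together although each can get stuck alone [17]. These results leave open whether two convergent optimizers of equal complexity can have a mixture of polynomially lower complexity throughout a standard class of problems.

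This paper exhibits such a pair. The problems are strictly convex quadratics with condition number $\kappa$. The optimizers are steepest descent and the minimal residual method, with both step sizes multiplied by $2-\eta$ for a small fixed $\eta>0$. Let $\alpha$ be the probability of a steepest descent step, and put

$$\gamma=\gamma(\alpha)=\frac{\log(1-\alpha)}{2\log(1-\eta)} . \tag{1}$$

For every quadratic with large $\kappa$ and almost every starting point, the expected number of steps per digit has the following order as the target error tends to zero. The constants depend only on $\eta$ and $\alpha$.

| Position on the line | Steps per digit |
|---|---|
| $\alpha=0$ (pure minimal residual) | $\Theta(\kappa)$ |
| $\frac12+\eta^{1/6}\le\gamma(\alpha)<1$ | $\Theta(\kappa^{\gamma(\alpha)})$ |
| $\gamma(\alpha)>1$, including pure steepest descent | $\Theta(\kappa)$ |

The bias of the coin therefore controls the exponent of the complexity. The upper bound in the middle row holds at finite accuracy, from every starting point, and without dependence on the dimension. One coin serves for all problems, whereas every fixed periodic alternation of the two optimizers remains of order $\kappa$.

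The gain comes from an interaction between the optimizers. During a run of minimal residual steps, the step that steepest descent would take grows geometrically. The run length is geometrically distributed, so the steps that are actually taken have a power-law tail with exponent $\gamma$. A long step reduces the error in flat directions but amplifies it in steeper ones. The main part of the proof shows that the reduction prevails at every small curvature once $\gamma$ is slightly larger than $1/2$.

## II. Review of the Optimizers

This section fixes the setting, defines the two optimizers, and reviews earlier work on their step sizes.

### A. Formal Setting

In the framework of [15], a *one-step optimizer* $\mathcal G$ maps a history and an objective to a probability measure for the next point. It may use derivatives of the objective. Convex combinations of optimizers are formed pointwise.

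Except in Section V-D, the objective is $f(x)=\frac12x^{\top}Ax$ on $\mathbb R^d$, where $A$ is symmetric and positive definite. Placing the minimizer at the origin loses no generality. The extreme eigenvalues of $A$ are $\lambda_{\min}$ and $\lambda_{\max}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. The optimization process $(x_t)$ starts at a given $x_0\ne0$. Performance is measured by the average hitting time of [15], with the error taken relative to its initial value:

$$\tau_\epsilon=\min\{t: f(x_t)\le\epsilon f(x_0)\},\qquad \psi_\epsilon(\mathcal G,f)=\mathbb E[\tau_\epsilon],\qquad 0<\epsilon<1 .$$

### B. The Line Between Two Optimizers

Write $\theta=2-\eta$ and $b=1-\eta$. At a point $x$, let $g=Ax$ be the gradient and let $m_j=g^{\top}A^jg$.

*Definition 1:* The optimizers $\mathcal S$ and $\mathcal M$ move from the last point $x$ to $x-hg$, with

$$h=\theta\,\frac{m_0}{m_1}\quad\text{for }\mathcal S,\qquad h=\theta\,\frac{m_1}{m_2}\quad\text{for }\mathcal M .$$

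The line between them is $\mathcal G_\alpha=\alpha\mathcal S+(1-\alpha)\mathcal M$, $\alpha\in[0,1]$.

Without the factor $\theta$, these steps minimize $f$ and $\|\nabla f\|$, respectively, along the negative gradient. Equation 1 says that $1-\alpha=b^{2\gamma}$, with $\gamma(1)=\infty$.

Throughout, $0<\eta\le\eta_0$, where $\eta_0$ is a sufficiently small absolute constant, and $\delta=\eta^{1/6}$. In Sections III and IV, the constants in $O(\cdot)$ are absolute. The notation $P\lesssim P'$ means $P\le\eta^{-C}P'$ for an absolute constant $C$. The number $\kappa$ is *large* if $\kappa\ge\eta^{-C_0}$, where the absolute constant $C_0$ is chosen after the constants of Sections III and IV.

### C. Earlier Work on Step Sizes

Akaike [1] analyzed steepest descent as a transformation of probability measures on the spectrum, and that viewpoint is used below. It was extended to relaxed methods in [11], where the slowness of fixed over-relaxation already appears. Raydan and Svaiter [19] proposed random relaxation factors, proved convergence, and reported large speedups in experiments. Relaxed steepest descent and minimal residual steps are studied further in [5], and Dai and Yuan [6] alternate the two unrelaxed steps.

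Three earlier ideas bear directly on the mechanism. Doubled steps align the gradient with the top eigenvector [7]. Short steps prepare a long line search step [9]. Exponential growth stopped at an exponential time produces a power law [20]. The outcome resembles Parrondo's paradox, in which a mixture of losing games wins [10].

The order $\sqrt\kappa$ is optimal in high dimension for methods that move in the span of past gradients [16]. It is attained by conjugate gradients, which store a second vector. It is also attained asymptotically by random steps with an arcsine law [13], even on separable convex functions [2]. Those steps are not monotone, and they need bounds on the spectrum, which may be estimated during the run [18]. Recent randomized and adaptive schedules give partial acceleration on all smooth convex functions [21], [22], [23]. These works design a distribution or schedule of steps for the purpose. Here the only design choices are a relaxation factor and the bias of a coin.

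## III. Properties of the Optimization Process

The results of this section hold for every sequence of coin tosses. In this section and the next, $\kappa$ may be any large upper bound on the condition number.

### A. A Single Step

Let $w(\lambda)$ be the squared norm of the component of $g$ in the eigenspace of $\lambda$, so that $m_j=\sum_\lambda\lambda^jw(\lambda)$. A step of size $h$ multiplies $w(\lambda)$ by $(1-h\lambda)^2$. Let $\sigma$ be the probability measure with masses $\lambda w(\lambda)/m_1$, and put

$$\mu=\frac{m_1}{m_0},\qquad R=\frac{m_2}{m_1}=\int\lambda\,d\sigma,\qquad v=\frac{\operatorname{Var}(\sigma)}{R^2}.$$

The Cauchy–Schwarz inequality gives $\mu\le R$. Primes denote values after a step.

*Lemma 3.1:* Either step satisfies $\theta/R\le h\le\theta/\mu$, $x'\ne0$, and $f(x')\le(1-\eta/\kappa)f(x)$. For an $\mathcal M$-step,

$$\frac{m_0'}{m_0}=1-(1-b^2)\frac{\mu}{R},\qquad\frac{m_1'}{m_1}=b^2+\theta^2v,\qquad \mu'\ge b^2\mu . \tag{2}$$

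For an $\mathcal S$-step,

$$\frac{m_0'}{m_0}=b^2+\theta^2\Big(\frac R\mu-1\Big),\qquad \mu'\ge\frac34R . \tag{3}$$

*Proof:* The two step sizes are $\theta/R$ and $\theta/\mu$. If $x'=0$, then $g$ is an eigenvector, but in that case $g'=-bg\neq0$. The decrease in $f$ is

$$hm_0(1-h\mu/2)\ge hm_0\eta/2\ge\eta f(x)/\kappa,$$

because $h\ge1/\lambda_{\max}$ and $m_0\ge2\lambda_{\min}f(x)$.

The identities follow from $m_j'=m_j-2hm_{j+1}+h^2m_{j+2}$, and they imply the inequality in (2). For the inequality in (3), let $r=R/\mu$. Jensen's inequality gives $m_1'/m_1\ge(\theta r-1)^2$, and hence

$$\mu'\ge R\,\frac{(\theta r-1)^2}{(\theta r-1)^2+r-1}.$$

Finally, $(\theta r-1)^2=(\theta(r-1)+b)^2\ge4\theta b(r-1)\ge3(r-1)$. ∎

### B. Regular Points

Most of the time, $\sigma$ is concentrated in one narrow cluster, with a small remainder far below it. Put $\zeta=\eta^3/\log\kappa$.

*Definition 2:* A point is *regular at level* $L\in[\lambda_{\min},\lambda_{\max}]$ if, after $A$ is replaced by $A/L$,

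- (R1) $\sigma([1+\zeta,\infty))\le\kappa^{-3}$,
- (R2) $\sigma([2\eta,1-\zeta))\le\kappa^{-3}$,
- (R3) $\beta:=\sigma((0,2\eta))\le0.7\eta$.

Rescaling $A$ does not change the iterates. Whenever a level is under discussion it is scaled to $1$, and the spectrum then lies in $[1/\kappa,\kappa]$.

*Lemma 3.2:* There are numbers $J,B\lesssim\log^2\kappa$ with the following property. For every starting point and coin sequence, time splits into at most $J$ intervals, called *phases*. Each phase has a level, and all its points except possibly the first $B$ are regular at that level. The level at time $t$ is determined by $x_0,\dots,x_t$.

*Proof:* Define the level at time $t$ as the largest $L=\lambda_{\min}(1+\zeta)^j$, $j\ge0$, such that $\sigma([L,\infty))\ge\kappa^{-3}$ has held at some time up to $t$. The level is nondecreasing and takes $O(\zeta^{-1}\log\kappa)$ values. The phases are the intervals on which it is constant.

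Consider one phase. Condition (R1) holds throughout, and $\sigma([1,\infty))\ge\kappa^{-3}$ at its first point. From (R1),

$$R\le1+2\zeta-(1-2\eta)\beta , \tag{4}$$

so every step has $h\ge2-\eta-4\zeta$. It follows that

$$|1-h\lambda|\ge h-1\ \text{ for }\lambda\ge1,\qquad |1-h\lambda|\le(1-\zeta)(h-1)\ \text{ for }\lambda\in[2\eta,1-\zeta).$$

Each step therefore multiplies $\sigma([2\eta,1-\zeta))/\sigma([1,\infty))$ by at most $(1-\zeta)^2$. After $O(\zeta^{-1}\log\kappa)$ steps, (R2) holds for the rest of the phase.

For (R3), let $X=\beta/\sigma([1-\zeta,\infty))$, which is initially at most $\kappa^3$. On $[1-\zeta,\infty)$ one has

$$|1-h\lambda|\ge\rho:=(1-\zeta)h-1\ge1-1.1\eta .$$

On $(0,2\eta)$ one has $|1-h\lambda|\le\max(1,2\eta h)\le\max(1,\rho/2)$. Thus a step multiplies $X$ by at most $\max(1/\rho,1/2)^2$. In particular, $\log X\lesssim\log^2\kappa$ at the time when (R2) has been established.

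From then on there are two cases. If $\beta<0.6\eta$, then $X'\le0.7\eta$. If $\beta\ge0.6\eta$, then (4) gives $R\le1-0.59\eta$, so that $h\ge2+0.17\eta$ and $\rho\ge1+0.15\eta$. In both cases,

$$X'\le\max\{0.7\eta,\ (1+0.15\eta)^{-2}X\}.$$

Since $\beta\le X$, a further $\lesssim\log^2\kappa$ steps establish (R3) for the rest of the phase. ∎

*Lemma 3.3:* At a point that is regular at level $1$,

$$1-\beta-2\zeta\le R\le1+2\zeta,\qquad v\le1.1(\beta+\zeta), \tag{5}$$

and the following hold.

(a) An $\mathcal M$-step has $h\le3$. If $\mu\le8\eta$, it gives $\mu'\le b^{-2}\mu$.

(b) An $\mathcal S$-step gives $\mu'\ge1/2$ and $m_0'\le5m_0/\mu$.

(c) If $\mu>1-\eta/10$, then either step has $h\le3$ and gives $m_0'\le(1-\eta)m_0$.

*Proof:* The bounds on $R$ follow from (4) and $R\ge(1-\zeta)(1-\beta-\kappa^{-3})$. The bound on $v$ follows from

$$\operatorname{Var}(\sigma)\le\int(\lambda-1)^2d\sigma\le\beta+\kappa^{-3}+\zeta^2+\kappa^{-1}\le\beta+\zeta .$$

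In particular $\theta/R\le3$ and $v\le0.8\eta$. If $\mu\le8\eta$, then (2) gives $m_1'/m_1\le1+1.3\eta$ and $m_0'/m_0\ge1-O(\eta^2)$, which proves (a). Part (b) follows from (3). In (c) one has $\theta/\mu\le 3$ and $R/\mu\le1+\eta/8$, and the claim follows from (2) and (3). ∎

## IV. The Effect of Mixing

This section shows that the mixture cannot remain at regular points for long without making progress. It is assumed that $\frac12+\delta\le\gamma\le1$, which implies $\alpha\ge\eta$. The starting point $x_0$ is assumed to be regular at level $1$ with $\mu\ge1/2$.

### A. Trials

Call a point $x$ *good* if it is regular at level $1$ and $f(x)\ge f(x_0)/\kappa$. Because $2\lambda_{\min}f\le m_0\le2\lambda_{\max}f$, a good point satisfies

$$m_0(x)\ge\kappa^{-2}m_0(x_0). \tag{6}$$

*Definition 3:* A *trial* begins whenever no trial is in progress and $\mu\le1-\eta/10$. It consists of the ensuing $K\ge0$ consecutive $\mathcal M$-steps and the $\mathcal S$-step that follows them.

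Given the history at the beginning of a trial, $\mathbb P(K=k)=\alpha b^{2\gamma k}$. As long as all points are good, every trial begins with $\mu\ge1/2$. Indeed, it begins at time zero, or after an $\mathcal S$-step, or after an $\mathcal M$-step from a point with $\mu>1-\eta/10$.

Define the random polynomial

$$q_t(\lambda)=\prod_{s<t}(1-h_s\lambda),$$

so that $w_t(\lambda)=q_t(\lambda)^2w_0(\lambda)$. By Lemma 3.3, every step from a good point has $h\le3$ unless it ends a trial. While the points are good, only the last step of a trial can therefore increase $|q_t(\lambda)|$ for $\lambda\le2\eta$.

Fix a trial that begins while all points so far are good. Fix also a number $\lambda\in(0,2\eta]$, which need not be an eigenvalue. Let $\xi_0$ be the first point of the trial, let $\xi_k$ be the result of applying $k$ steps of $\mathcal M$ to it, and let $\mu_k=\mu(\xi_k)$. Put

$$y_k=\begin{cases}\theta\lambda/\mu_k&\text{if }\xi_0,\dots,\xi_k\text{ are all good},\\ 1&\text{otherwise.}\end{cases}$$

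Given $\xi_0$, this sequence is deterministic, and $y_0\le8\eta$. If the points of the trial are good, the trial multiplies $|q(\lambda)|$ by at most $|1-y_K|$.

### B. A Moment Inequality

Let $\varphi(y)=|1-y|^{\delta}-1$ and $F(y)=\varphi(y)y^{-\gamma}$. On $[0,1]$ one has $-y\le\varphi(y)\le-\delta y$. The threshold $1/2$ comes from the following integral.

*Lemma 4.1:* The function $F$ has total variation $O(1)$ on $(0,\infty)$, and

$$\int_1^\infty|F(y)|\frac{dy}y=O(1),\qquad\int_{8\eta}^\infty F(y)\frac{dy}y\le-\delta^2 .$$

*Proof:* On $(0,1]$, $-F$ is the product of the nondecreasing functions $y^{1-\gamma}$ and $(1-(1-y)^\delta)/y$, and $F(1)=-1$. On $[1,\infty)$,

$$F(y)=(1-1/y)^\delta y^{\delta-\gamma}-y^{-\gamma},$$

where $\gamma-\delta\ge1/2$. These two expressions give the first two claims.

For $\delta<\gamma<1$, split the integral over $(0,\infty)$ at $1$. In terms of the analytically continued beta function, the two parts are $\mathrm B(-\gamma,1+\delta)+1/\gamma$ and $\mathrm B(\gamma-\delta,1+\delta)-1/\gamma$. The reflection formula for $\Gamma$ gives

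$$\int_0^\infty F(y)\frac{dy}y=\frac{\pi\,\Gamma(1+\delta)}{\Gamma(1+\gamma)\Gamma(1+\delta-\gamma)}\left(\frac1{\sin\pi(\gamma-\delta)}-\frac1{\sin\pi\gamma}\right).$$

At $\gamma=\frac12+\delta$ this equals $-(\pi^2+o(1))\delta^2$ as $\eta\to0$. For this $\gamma$, removing the range $(0,8\eta)$ changes the integral by $O(\eta^{1/2-\delta})=o(\delta^2)$.

Since $\varphi$ is negative on $(0,2)$ and positive on $(2,\infty)$, the quantity $\varphi(y)(y/2)^{-\gamma}$ is nonincreasing in $\gamma$ for every $y$. Hence the integral over $(8\eta,\infty)$ is at most $-2^{-1/2}(\pi^2+o(1))\delta^2$ for all $\gamma\in[\frac12+\delta,1]$. ∎

*Lemma 4.2:* Conditionally on the history at the beginning of the trial,

$$1-\mathbb E\,|1-y_K|^\delta\ \gtrsim\ \mathbb E\min(1,y_K).$$

*Proof:* The left side is $D:=-\mathbb E\varphi(y_K)$. If $y_k\le1$ for all $k$, the claim follows from $\varphi(y)\le-\delta y$. Otherwise let $k_0$ be the first index with $y_{k_0}\ge1$. The points $\xi_0,\dots,\xi_{k_0}$ are then good. By (2),

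$$b^{2j}\le y_{k_0-j}<1\qquad(1\le j\le k_0). \tag{7}$$

In particular, $b^{2k_0}\le y_0\le8\eta$. For the later indices,

$$|1-y_{k_0+j}|\le b^{-2(j+1)}-1\qquad(j\ge0). \tag{8}$$

To check (8), one may assume that $\xi_0,\dots,\xi_{k_0+j}$ are good, since otherwise the left side is zero. Inequality (2) gives $y_{k_0+j}\le b^{-2(j+1)}$, which suffices if $b^{2(j+1)}\le1/2$. Suppose instead that $b^{2(j+1)}>1/2$. Whenever $y_k>1/2$ one has $\mu_k\le8\eta$, so Lemma 3.3(a) applies. Induction gives $y_{k_0+i}\ge b^{2i}$ for $i\le j$, and (8) follows from $1-b^{2j}\le b^{-2j}-1$.

Let $Q=\mathbb P(K\ge k_0)$ and $\Delta=\log b^{-2}$. Then $\Delta=O(\eta)$ and $\alpha/\Delta\in[\frac13,1]$. From (7) and (8),

$$U_-:=\mathbb E[\varphi(y_K);K<k_0]\le Q\alpha\sum_{j=1}^{k_0}F(e^{-j\Delta}),$$

$$U_+:=\mathbb E[\varphi(y_K);K\ge k_0]\le Q\alpha\,e^{\gamma\Delta}\sum_{j\ge1}F(e^{j\Delta}).$$

These are Riemann sums of mesh $\Delta$ in the variable $\log y$. The error of such a sum is at most the mesh times the total variation. Lemma 4.1 therefore gives $U_+\le O(Q)$. Since $F<0$ on $(0,1)$ and $e^{-k_0\Delta}\le8\eta$, it also gives

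$$-D=U_-+U_+\le Q\,\frac\alpha\Delta\left(\int_{8\eta}^\infty F(y)\frac{dy}y+O(\eta)\right)\le-\frac{\delta^2}4Q .$$

Thus $Q\lesssim D$. Moreover,

$$\delta\,\mathbb E[y_K;K<k_0]\le-U_-=D+U_+\lesssim D .$$

The claim follows from $\mathbb E\min(1,y_K)=\mathbb E[y_K;K<k_0]+Q$. ∎

### C. Clearing the Spectrum

Lemma 4.2 is useful when the trial can reach steps of order $1/\lambda$. Components with curvature between $\lambda$ and $2\eta$ may prevent this, so they are removed one scale at a time.

Let $\Lambda_\ell=2\eta\cdot2^{-\ell}$, and let $\ell^*$ be the first index with $\Lambda_{\ell^*}\le1/\kappa$. The *bands* $I_\ell=[\Lambda_{\ell+1},\Lambda_\ell]$, $0\le\ell<\ell^*$, cover the spectrum below $2\eta$. A band is *clean* at time $t$ if $|q_t|\le\kappa^{-2}$ on the whole band. By (6), at a good point the clean bands together contribute at most $\kappa^{-2}m_0$ to $m_0$.

*Lemma 4.3:* Suppose that $I_0,\dots,I_{\ell-1}$ are clean when the trial begins, and that $\lambda\in I_\ell$. Then $\mathbb E\min(1,y_K)\gtrsim\Lambda_\ell^\gamma$.

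*Proof:* Write $\Lambda=\Lambda_\ell$ and $z_k=1/\mu_k$. Let $k^*$ be the first $k$ for which $\xi_k$ is not good or $\Lambda z_k\ge\eta^3$. If $k^*$ is finite, then $y_{k^*}\ge\eta^3/2$ and $\mathbb P(K=k^*)=\alpha b^{2\gamma k^*}$. It is therefore enough to show that $k^*$ is finite with $b^{2k^*}\gtrsim\Lambda$. The case $k^*=0$ is trivial.

Let $k<k^*$. The bands above $\Lambda$ are still clean at $\xi_k$, so

$$\sum_{\lambda'<2\eta}\lambda' w(\lambda')\le(\Lambda+\kappa^{-2})m_0\le2\Lambda m_0 .$$

That is, $\beta\le2\Lambda z_k$. By (5),

$$v_k\le3(\Lambda z_k+\zeta)\le6\eta^3,\qquad 1/R_k\le\omega:=1+\eta/20 .$$

Equation 2 gives

$$z_{k+1}=\frac{z_k-(1-b^2)/R_k}{b^2+\theta^2v_k}.$$

Put $u_k=z_k-\omega$. By the definition of a trial, $u_0\ge\eta/20$. Whenever $k<k^*$ and $u_k\ge\eta/20$,

$$u_{k+1}\ge\frac{u_k-4\omega v_k}{b^2+4v_k}\ge b^{-2}e^{-O(v_k/\eta)}u_k\ge(1+\eta)u_k . \tag{9}$$

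By induction, (9) holds for all $k<k^*$. For these $k$ one has $u_k\le\eta^3/\Lambda\le\kappa$, and hence $k^*=O(\eta^{-1}\log\kappa)$.

Next, $z_k\le25u_k/\eta$, and the geometric growth in (9) gives $\sum_{k<k^*}u_k\le2u_{k^*-1}/\eta$. Therefore

$$\sum_{k<k^*}v_k\le3(50\eta+\zeta k^*)=O(\eta).$$

Multiplying the middle bounds in (9) now yields $1/\Lambda\ge u_{k^*-1}\gtrsim b^{-2k^*}$. ∎

*Lemma 4.4:* There is an integer $T$, depending only on $\eta,\alpha,\kappa$, such that $B\le T\lesssim\kappa^\gamma\log\kappa$ and

$$\mathbb P(x_0,\dots,x_T\text{ are all good})\le\tfrac12 .$$

*Proof:* By Lemma 4.2, every trial that begins while all points are good has $\mathbb E|1-y_K|^\delta\le1$. Under the hypothesis of Lemma 4.3, this expectation is at most $1-c_1\Lambda_\ell^\gamma$ for some $c_1\gtrsim1$. Put

$$n_\ell=\left\lceil\frac{10\log\kappa}{c_1\Lambda_\ell^\gamma}\right\rceil,\qquad N_\ell=n_0+\dots+n_\ell,\qquad N=N_{\ell^*-1},$$

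with $N_{-1}=0$, and let

$$T=B+1+\left\lceil\frac{16N/\alpha+2\log\kappa}{\eta}\right\rceil .$$

Then $N\le T\lesssim\kappa^\gamma\log\kappa$, so $T\le\kappa^2$ for large $\kappa$.

*Step 1: each band is cleaned on schedule.* Let $t_i$ be the time just after the last step of trial $i$. Let $\mathcal E_i$ be the event that $t_i\le T$, that $x_0,\dots,x_{t_i}$ are good, and that $I_\ell$ is clean at time $t_{i'}$ whenever $N_\ell\le i'<i$. These events decrease with $i$.

For $\lambda\in I_\ell$, put $Y_i=|q_{t_i}(\lambda)|^\delta\,1_{\mathcal E_i}$ and $Y_0=1$. Conditioning at the beginning of trial $i$ gives $\mathbb EY_i\le\mathbb EY_{i-1}$. If $N_{\ell-1}<i\le N_\ell$, then $\mathcal E_i$ requires the higher bands to be clean at time $t_{i-1}$, and they stay clean until the trial begins. For these $i$,

$$\mathbb EY_i\le(1-c_1\Lambda_\ell^\gamma)\,\mathbb EY_{i-1}.$$

Consequently $\mathbb EY_i\le\kappa^{-10}$ for all $i\ge N_\ell$.

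This bound for a single $\lambda$ is extended to the band by the Markov inequality for polynomials [4]. It states that $\max_I|q'|\le2T^2|I|^{-1}\max_I|q|$ for a polynomial of degree at most $T$ on an interval $I$. Thus $|q|$ is at least half of its maximum on a subinterval of length $|I|/(4T^2)$, and

$$\max_I|q|^\delta\le\frac{8T^2}{|I|}\int_I|q(\lambda)|^\delta\,d\lambda .$$

Taking expectations gives, for $i\ge N_\ell$,

$$\mathbb P(\mathcal E_i\text{ holds and }I_\ell\text{ is not clean at }t_i)\le8T^2\kappa^{2\delta-10}.$$

Let $\mathcal F$ be the union of these events over $\ell<\ell^*$ and $N_\ell\le i\le N$. Then $\mathbb P(\mathcal F)\le1/4$.

*Step 2: there are few trials.* Suppose that $x_0,\dots,x_T$ are good and that $\mathcal F$ does not occur. By induction, $\mathcal E_i$ holds for every $i\le N$ with $t_i\le T$. If $t_N\le T$, all bands are therefore clean at time $t_N$. At a good point with all bands clean,

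$$m_0\le\kappa^{-2}m_0+m_1\left(\frac{\kappa^{-3}}{2\eta}+\frac1{1-\zeta}\right),$$

so that $\mu\ge1-2\zeta>1-\eta/10$. No new trial begins there, and the bands remain clean. In all cases, at most $N$ trials begin before time $T$.

*Step 3: few trials cannot fill the time.* Let $K_i$ be the value of $K$ in trial $i$, or zero if that trial never begins. Put $W=\sum_{i\le N}(K_i+1)$, so that $\mathbb EW\le N/\alpha$.

Continue under the assumptions of Step 2. By (2) and Lemma 3.3(b), trial $i$, or any initial part of it, multiplies $m_0$ by at most $10b^{-2K_i}\le10^{K_i+1}$. At least $T-W$ steps lie outside trials, and each multiplies $m_0$ by at most $1-\eta$. By (6),

$$\kappa^{-2}\le10^W(1-\eta)^{\max(T-W,0)} .$$

This gives $T\le(4W+2\log\kappa)/\eta$, and hence $W>4N/\alpha$. That event has probability at most $1/4$. Adding $\mathbb P(\mathcal F)$ completes the proof. ∎

## V. Performance Along the Line

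The main results can now be proven. From here on, $\kappa$ is the exact condition number.

### A. Acceleration by the Mixture

*Theorem 5.1:* There are absolute constants $\eta_0,C>0$ such that the following holds. Let $0<\eta\le\eta_0$ and $\frac12+\eta^{1/6}\le\gamma(\alpha)\le1$. Then for every dimension, every strictly convex quadratic $f$, every $x_0\neq0$ and every $\epsilon\in(0,1)$,

$$\psi_\epsilon(\mathcal G_\alpha,f)\le\eta^{-C}\,\kappa^{\gamma(\alpha)}\left(\log^3(e\kappa)+\log\frac1\epsilon\right). \tag{10}$$

*Proof:* Replacing $\kappa$ by $\max(\kappa,\eta^{-C_0})$ changes the right side by at most a power of $1/\eta$, so $\kappa$ may be assumed large.

Divide time into blocks of $T+1$ steps. Call a block *irregular* if one of its points is not regular at the level in force at the start of the block. Such a block contains one of the first $B+1$ points of some phase. Since $B\le T$, Lemma 3.2 shows that there are at most $3J$ irregular blocks in the whole process.

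Call a block *successful* if it is irregular or reduces $f$ by a factor of at least $\kappa$. Given the past, a block is successful with probability at least $\alpha/2$. To see this, suppose that its first point is regular. With probability $\alpha$ its first step is an $\mathcal S$-step, after which $\mu\ge1/2$. Either the new point is not regular, or Lemma 4.4 applies to it.

The target is reached once $n=3J+\lceil\log(1/\epsilon)/\log\kappa\rceil$ blocks have been successful. Hence $\psi_\epsilon\le2n(T+1)/\alpha$, which gives (10). ∎

For any prescribed exponent in $(\frac12,1)$, a single choice of $\eta$ and $\alpha$ thus works on all strictly convex quadratics. A crude bound on $\kappa$ gives the optimal order up to logarithms.

*Corollary 5.2:* Let $\bar\kappa$ exceed a suitable absolute constant. Choose $\eta=(\log\bar\kappa)^{-6}$, and choose $\alpha$ so that $\gamma(\alpha)=\frac12+1/\log\bar\kappa$. Then for every strictly convex quadratic with $\kappa\le\bar\kappa$ and every $x_0\ne0$,

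$$\psi_\epsilon(\mathcal G_\alpha,f)\le\sqrt\kappa\,(\log\bar\kappa)^{C'}\log(e/\epsilon),$$

where $C'$ is an absolute constant.

*Proof:* Apply Theorem 5.1, noting that $\kappa^{1/\log\bar\kappa}\le e$. ∎

### B. Matching Lower Bounds

The next theorem shows that the exponent in (10) is exact on each ill-conditioned quadratic, and that both endpoints of the line are slow.

*Theorem 5.3:* Let $0<\eta\le\eta_0$ and $\alpha\in[0,1]$. There is $c>0$, depending only on $\eta$ and $\alpha$, such that for every strictly convex quadratic with $\kappa\ge\eta^{-C_0}$ and Lebesgue-almost every $x_0$,

$$\liminf_{\epsilon\to0}\frac{\psi_\epsilon(\mathcal G_\alpha,f)}{\log(1/\epsilon)}\ \ge\ \begin{cases}c\,\kappa^{\gamma(\alpha)}&\text{if }0<\gamma(\alpha)<1,\\ c\,\kappa/\log\kappa&\text{if }\gamma(\alpha)=1,\\ c\,\kappa&\text{if }\gamma(\alpha)>1\text{ or }\alpha=0.\end{cases}$$

The bound $c\kappa$ also holds for every periodic schedule of $\mathcal S$ and $\mathcal M$, with $c$ depending only on $\eta$ and the period.

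*Proof:* Exclude the starting points with $w_0(\lambda_{\min})=0$ or $w_0(\lambda_{\max})=0$. The component at $\lambda_{\max}$ then never vanishes, since $h\lambda_{\max}\ge\theta$.

For each finite coin sequence, the last step size is a rational function of $x_0$. This function equals $\theta/\lambda_{\max}\ne1/\lambda_{\min}$ at a top eigenvector, so it equals $1/\lambda_{\min}$ only on a null set. Outside a countable union of null sets, the component at $\lambda_{\min}$ therefore never vanishes either.

By Lemma 3.2, all points are eventually regular at one level, which is scaled to $1$. Then $\lambda_{\max}<2$. Otherwise each step would at least double the ratio of $\sigma(\{\lambda_{\max}\})$ to $\sigma([1-\zeta,1+\zeta))$, whereas this ratio is at most $2$ at regular points. Thus $\lambda_{\min}\le2/\kappa$.

At a regular point,

$$\frac1\mu=\int\lambda^{-1}d\sigma\le\frac\eta{\lambda_{\min}}+2 .$$

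Hence $h\lambda_{\min}\le1/2$, and a step multiplies $w(\lambda_{\min})$ by at least $e^{-4h\lambda_{\min}}$. An $\mathcal M$-step has $h\le3$. By Lemma 3.3(b) and (2), all but finitely many $\mathcal S$-steps have $h\le4b^{-2k}$, where $k$ is the number of $\mathcal M$-steps since the previous $\mathcal S$-step.

For $0<\alpha<1$, these run lengths are independent copies of a variable $K$ with $\mathbb P(b^{-2K}\ge s)\le s^{-\gamma}$ for $s\ge1$. Since $f\ge w(\lambda_{\min})/(2\lambda_{\min})$, the strong law of large numbers gives, almost surely,

$$\limsup_{t\to\infty}\frac{-\log f(x_t)}{4t}\le\frac6\kappa+\mathbb E\min\Big(1,\frac{8b^{-2K}}\kappa\Big)\le\frac{14}\kappa+\int_{8/\kappa}^1\Big(\frac8{\kappa y}\Big)^\gamma dy .$$

Up to a factor depending on $\gamma$, the right side is at most $\kappa^{-\gamma}$, $\kappa^{-1}\log\kappa$ or $\kappa^{-1}$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$.

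For a pure optimizer or a periodic schedule, either there are no $\mathcal S$-steps or $k$ is bounded by the period. The left side is then at most a constant multiple of $1/\kappa$.

Since $f(x_t)>0$ for all $t$, one has $\tau_\epsilon\to\infty$ as $\epsilon\to0$. The stated bounds therefore hold almost surely for $\liminf\tau_\epsilon/\log(1/\epsilon)$. Fatou's lemma transfers them to $\psi_\epsilon$. ∎

Lemma 3.1 gives $\tau_\epsilon\le1+\eta^{-1}\kappa\log(1/\epsilon)$ for every $\alpha$. Together with Theorems 5.1 and 5.3, this proves all rows of the table in Section I.

### C. The Mixture Wins on Most Quadratics

The optimizers are invariant under scaling of $A$. A natural way to count problems is therefore the uniform distribution on positive definite matrices of trace one.

*Corollary 5.4:* Fix $0<\eta\le\eta_0$ and $\alpha$ with $\frac12+\eta^{1/6}\le\gamma(\alpha)<1$. There are constants $C_1$ and $\kappa_1$, depending only on $\eta$ and $\alpha$, such that for every strictly convex quadratic with $\kappa>\kappa_1$ and almost every $x_0$,

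$$\limsup_{\epsilon\to0}\frac{\psi_\epsilon(\mathcal G_\alpha,f)}{\min\{\psi_\epsilon(\mathcal S,f),\,\psi_\epsilon(\mathcal M,f)\}}\le C_1\kappa^{\gamma(\alpha)-1}<1 .$$

Among the $d\times d$ positive definite matrices of trace one, the fraction with $\kappa\le\kappa_1$ is at most $(1-1/\kappa_1)^{d(d+1)/2-1}$.

*Proof:* The first claim follows from Theorems 5.1 and 5.3. If $A$ has trace one and $\kappa\le\kappa_1$, then $\lambda_{\min}\ge1/(d\kappa_1)$. Hence

$$A=\frac{I}{d\kappa_1}+\Big(1-\frac1{\kappa_1}\Big)A'$$

with $A'$ positive semidefinite of trace one. The exceptional matrices thus lie in a copy of the whole set scaled by $1-1/\kappa_1$, and that set has dimension $d(d+1)/2-1$. ∎

### D. Smooth Objectives

For a $C^2$ objective, define $\mathcal S$ and $\mathcal M$ by using $\nabla f(x)$ and $\nabla^2f(x)$ in place of $g$ and $A$. The upper bound extends by a finite-horizon continuity argument in the spirit of [15].

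*Theorem 5.5:* Let $\eta$ and $\alpha$ be as in Theorem 5.1. Let $f$ be $C^2$ near a local minimizer $x^*$ whose Hessian is positive definite with condition number $\kappa$. Measure the error by $f-f(x^*)$. Then (10) holds, with a larger absolute constant $C$, for all $x_0\ne x^*$ in some neighborhood of $x^*$.

*Proof:* Assume $x^*=0$ and $f(x^*)=0$, and let $A=\nabla^2f(0)$. A step on $f$ has the form $x'=\Phi(x)+o(\|x\|)$, where $\Phi$ is the corresponding step on $\frac12x^\top Ax$. By Lemma 3.1, either step decreases $f$ near the origin. Sufficiently small sublevel neighborhoods of the origin are therefore invariant.

Let $\epsilon_0=\frac12\exp(-\log^3(e\kappa))$. By Theorem 5.1, there is $T_0\lesssim\kappa^\gamma\log^3(e\kappa)$ such that, from any start, the quadratic process reaches relative error $\epsilon_0$ within $T_0$ steps with probability at least $1/2$.

Both maps $\Phi$ are continuous, homogeneous and nonvanishing on $\mathbb R^d\setminus\{0\}$. For each of the $2^{T_0}$ coin sequences, the iterates on $f$ and on the quadratic thus differ by $o(\|x_0\|)$, uniformly in the direction of $x_0$. In a small enough invariant neighborhood, each block of $T_0$ steps consequently multiplies $f$ by at most $2\epsilon_0$ with conditional probability at least $1/2$. Hence

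$$\psi_\epsilon\le2T_0\left(1+\frac{\log(1/\epsilon)}{\log^3(e\kappa)}\right),$$

which is the required bound. ∎

## VI. Discussion and Future Work

The results separate stepwise mixing from other ways of combining optimizers. Choosing one optimizer at the outset, running both in parallel, and alternating them with a fixed period all leave the complexity at order $\kappa$. The coin differs because it produces runs of every length with the right frequencies.

The results also show that useful mixtures can be hard to find by experiment. The window of biases in Corollary 5.4 is roughly $\eta<\alpha<2\eta$, and every $\alpha\ge2\eta$ gives order $\kappa$. A coarse grid of biases could miss the acceleration entirely.

Several limitations remain. The constants $\eta_0$ and $C$ have not been optimized, and no practical advantage over conjugate gradients [8] is claimed. The lower bounds concern quadratics in the limit of small error, and the upper bound for other objectives is local. For $0<\gamma<\frac12+\eta^{1/6}$ the true order is not determined. Below $\gamma=\frac12$, the integral of $\log|1-y|$ against $y^{-\gamma-1}dy$ is positive, so a different argument would be needed there.

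Finally, both optimizers use derivatives, although on quadratics their steps can be computed from $O(d)$ fitness values. Whether population methods such as differential evolution and particle swarms gain an exponent from mixing is open. The proof suggests what to look for: one operator that enlarges an opportunity at a bounded geometric rate, and a second that can exploit it.

## VII. Conclusion

On strictly convex quadratics, steepest descent and the minimal residual method with a fixed relaxation factor close to two each have complexity of order $\kappa$. On an explicit part of the line between them, the complexity has order $\kappa^{\gamma(\alpha)}$, where the exponent can be made arbitrarily close to $1/2$. One fixed mixture therefore asymptotically outperforms both components on every sufficiently ill-conditioned quadratic, from almost every starting point. For this pair of optimizers and this class of problems, the conjecture behind convex control holds with a polynomial gain.

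## References

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Annals of the Institute of Statistical Mathematics*, 11, 1959.

[2] J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.

[3] D. Antipov and C. Doerr. When switching algorithms helps: A theoretical study of online algorithm selection. arXiv:2604.07473.

[4] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[5] J.-P. Chehab, G. Kemlin, M. Raydan, and Y. Saad. Eigenvector-based acceleration strategies for gradient-type methods. arXiv:2601.11145.

[6] Y.-H. Dai and Y.-X. Yuan. Alternate minimization gradient method. *IMA Journal of Numerical Analysis*, 23, 2003.

[7] R. De Asmundis, D. di Serafino, F. Riccio, and G. Toraldo. On spectral properties of steepest descent methods. *IMA Journal of Numerical Analysis*, 33, 2013.

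[8] G. H. Golub and C. F. Van Loan. *Matrix Computations*, 4th edition. Johns Hopkins University Press, 2013.

[9] C. C. Gonzaga and R. M. Schneider. On the steepest descent algorithm for quadratic functions. *Computational Optimization and Applications*, 63, 2016.

[10] G. P. Harmer and D. Abbott. Losing strategies can win by Parrondo's paradox. *Nature*, 402, 1999.

[11] R. Haycroft, L. Pronzato, H. P. Wynn, and A. Zhigljavsky. Studying convergence of gradient algorithms via optimal experimental design theory. In *Optimal Design and Related Areas in Optimization and Statistics*. Springer, 2009.

[12] J. He, F. He, and H. Dong. Pure strategy or mixed strategy? In *Evolutionary Computation in Combinatorial Optimization (EvoCOP-2012)*. Springer, 2012.

[13] Z. Kalousek. Steepest descent method with random step lengths. *Foundations of Computational Mathematics*, 17, 2017.

[14] P. K. Lehre and E. Özcan. A runtime analysis of simple hyper-heuristics: To mix or not to mix operators. In *Foundations of Genetic Algorithms (FOGA-2013)*. ACM, 2013.

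[15] A. J. Lockett. Measure-theoretic analysis of performance in evolutionary algorithms. In *IEEE Congress on Evolutionary Computation (CEC-2013)*. IEEE Press, 2013.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] F. Neumann and I. Wegener. Randomized local search, evolutionary algorithms, and the minimum spanning tree problem. *Theoretical Computer Science*, 378, 2007.

[18] L. Pronzato and A. Zhigljavsky. Gradient algorithms for quadratic optimization with fast convergence rates. *Computational Optimization and Applications*, 50, 2011.

[19] M. Raydan and B. F. Svaiter. Relaxed steepest descent and Cauchy-Barzilai-Borwein method. *Computational Optimization and Applications*, 21, 2002.

[20] W. J. Reed and B. D. Hughes. From gene families and genera to incomes and internet file sizes: Why power laws are so common in nature. *Physical Review E*, 66, 2002.

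[21] Adaptive gradient descent breaks the silver rate. arXiv:2612.38130.

[22] On randomization in smooth convex optimization and beating the silver exponent. arXiv:2612.42935.

[23] Stepsize-based acceleration of gradient descent with unknown smoothness constants. arXiv:2612.49304.
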